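# Polynomial bounds on the largest safe step size of the primal affine scaling method

Claude

*Autonomous unpublished manuscript*

We study the largest step size $\alpha(q)$ up to which the limit of the long step primal affine scaling method for linear programming is guaranteed to be optimal, when this limit has at most $q$ zero variables. Saigal and Gonzaga showed that $\alpha(q)\ge 2q/(3q-1)$, and counterexamples were known for step sizes above $0.911$. We prove that $\alpha(q)-2/3$ lies between constant multiples of $q^{-1/3}$ and $q^{-1/8}$. The upper bound comes from problems with three equality constraints, or of dimension at most five, on which the method converges from a suitable starting point to a non-optimal vertex. For sequences of bounded asymptotic period, which include these examples, the exponent $1/8$ is exact. We also show that for each step size above $2/3$ the asymptotic rate of convergence can be arbitrarily slow as the problem grows.

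**Keywords:** Linear programming, affine scaling methods, step size, degeneracy.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix, and consider the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0. \tag{LP}$$

The following assumptions hold throughout.

**ASSUMPTION 1.** The rows of $A$ are linearly independent, and some feasible point is strictly positive.

**ASSUMPTION 2.** The problem has an optimal solution, and not every feasible point is optimal.

The affine scaling method is due to Dikin [3]. Its long step version moves a fixed fraction $\alpha<1$ of the way to the boundary at each iteration. The primal sequence always converges, but on degenerate problems the optimality of its limit depends on $\alpha$.

Tsuchiya and Muramatsu [13] proved optimality for $\alpha\le 2/3$, and simpler proofs were given by Monteiro et al. [8] and Saigal [9]. Above $2/3$ the dual sequence may diverge (Hall and Vanderbei [6]), and it can be chaotic (Castillo and Barnes [1]). Nevertheless, Saigal [9] and, independently, Gonzaga [4] showed that the primal limit is optimal for $\alpha\le 2q/(3q-1)$, where $q$ is its number of zero variables. In the other direction, Mascarenhas [7] found a non-optimal limit for $\alpha=0.999$, and Terlaky and Tsuchiya [10] lowered this value to about $0.911$. These are the best published bounds that we know.

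Call a step size *safe for $q$* if, for all problems and all interior starting points, every limit with at most $q$ zero variables is optimal. Let $\alpha(q)\le1$ be the largest number such that all smaller step sizes are safe for $q$. Our main result is that, for an absolute constant $C$ and all $q\ge1$,

$$\frac23+\frac{2}{15}\,q^{-1/3}\ \le\ \alpha(q)\ \le\ \frac23+C\,q^{-1/8}. \tag{1}$$

Thus the margin above two-thirds is much wider than the $O(1/q)$ given by [4,9], but it still vanishes as a power of $q$. More precisely, we prove that the bound $2q/(3q-1)$ remains valid with $q$ replaced by $1+(q-1)^{1/3}$. We also prove that, for small $\varepsilon>0$, the step size $2/3+\varepsilon$ fails on a problem with $O(\varepsilon^{-8})$ variables. This problem can be chosen to have three equality constraints, or to have dimension at most five.

The exponents in (1) do not match, and we do not know the true one. We do determine it for sequences that, after division by the objective gap, are asymptotically periodic with a period bounded by a fixed $P\ge6$. For these the threshold is $2/3+\Theta(q^{-1/8})$. Our examples have real data and specially chosen starting points, and we have not computed $C$.

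The construction also gives a result on the rate of convergence. For $\alpha\le2/3$ the objective gap asymptotically shrinks by the factor $1-\alpha$ per iteration, whatever the size of the problem [9, theorem 17]. We show that no bound independent of the size holds for any $\alpha>2/3$, even when the limit is optimal.

We use several known ideas. The lower bound in (1) rests on the local potential function of Tsuchiya [11]. The normalized iteration is a Newton iteration for an analytic center, as explained in [10,12], and the examples of [6,7] already use pairs of variables that exchange their values. Repeated constraints were used by Deza et al. [2] to bend the central path. Goujaud et al. [5] obtain cycles of first order methods from convex feasibility problems. The main new device is to let a large group of slightly oscillating variables drive a small group, whose motion can then be prescribed almost at will.

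Sections 2 and 3 describe the method and the facts about it that we need. Section 4 proves the lower bound. Sections 5 and 6 define and construct cycles, and section 7 derives the upper bound and the result on the rate. Section 8 treats asymptotically periodic sequences, with one proof deferred to the appendix.

## 2. The method

We write $e$ for a vector of ones, $X_k$ for the diagonal matrix with diagonal $x^k$, and $\phi(v)=\max_j v_j$. Norms are Euclidean.

**Step 0.** Choose a feasible $x^0>0$ and $0<\alpha<1$. Put $k=0$.

**Step 1.** Compute the dual estimates
$$y^k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s^k=c-A^Ty^k .$$

**Step 2.** Put
$$x^{k+1}=x^k-\alpha\,\frac{X_k^2s^k}{\phi(X_ks^k)},$$
increase $k$ by one, and return to step 1.

Under our assumptions $\phi(X_ks^k)>0$. The vector $X_k^2s^k$ is a positive multiple of the maximizer of $c^Tv/\|X_k^{-1}v\|$ over $Av=0$, and the step length is determined by $\min_j x_j^{k+1}/x_j^k=1-\alpha$.

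The version in [9] stops at an optimal solution when $X_ks^k$ has only one nonzero component. This never happens in our examples, and we omit the rule.

## 3. Properties of the sequences

The following facts hold for every $0<\alpha<1$. They are proved in [9, theorems 2, 4, 9, 10 and 13]; see also [8,13].

**THEOREM 1**

*The sequence $x^k$ converges to some $x^*$. Let $N=\{j:x_j^*=0\}$, let $B$ be its complement, and let $q=|N|$. Put*
$$\Delta_k=c^Tx^k-c^Tx^*,\qquad u^k=X_ks^k/\Delta_k .$$

1. *The sequences $y^k$ and $s^k$ are bounded, and $s_B^k\to0$.*
2. *The gap $\Delta_k$ decreases strictly, and $\|x^k-x^*\|/\Delta_k$ is bounded.*
3. *The sequence $u^k$ is bounded, $u_B^k\to0$, and $e^Tu_N^k\to1$.*

Define
$$z^k=\frac{x_N^k}{\Delta_k},\qquad t_k=\frac{\alpha}{\phi(u^k)},\qquad 1+\lambda_k=\frac{\Delta_k}{\Delta_{k+1}} .$$
The sequence $z^k$ is bounded, by part 2. Since $c^TX_k^2s^k=\|X_ks^k\|^2$, step 2 gives

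$$\frac{\lambda_k}{1+\lambda_k}=t_k\|u^k\|^2,\qquad \frac{z_j^{k+1}}{z_j^k}=(1+\lambda_k)(1-t_ku_j^k)\quad(j\in N). \tag{2}$$

By part 3, for large $k$ we have $\phi(u^k)=\phi(u^k_N)\ge 1/(2q)$. For such $k$, therefore, $t_k$ is bounded away from $0$ and $\infty$, $\lambda_k$ is bounded away from $0$, and

$$\min_{j\in N}\frac{z_j^{k+1}}{z_j^k}=(1-\alpha)(1+\lambda_k). \tag{3}$$

**LEMMA 2**

*If $u_N^k$ has a strictly positive cluster point, then $x^*$ is optimal. Moreover, some cluster point of $(y^k,s^k)$ is dual optimal and strictly complementary to $x^*$.*

*Proof*

Along the given subsequence, the numbers $s_j^k=u_j^k/z_j^k$, $j\in N$, eventually exceed a positive constant. Hence some cluster point $(y^*,s^*)$ satisfies $A^Ty^*+s^*=c$, $s_N^*>0$ and $s_B^*=0$. □

## 4. Optimality above two-thirds

The argument of [9] bounds the logarithms in the local potential function by a quadratic. We keep the cubic term. Near $\alpha=2/3$, each variable can then offset the progress of the potential by only $O((\alpha-2/3)^3)$, while a variable with a nonpositive dual slack contributes a constant.

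**LEMMA 3**

*Let $0<\eta\le2$, $\Lambda=2+\eta$, $0<\lambda\le\Lambda$ and $\varrho=(1+\lambda)/(1+\Lambda)$. Put*
$$g(h)=\log(1+h)-h+h^2/\lambda .$$
*Then $g(h)\ge-\frac5{54}\eta^3\log(1+\lambda)$ for all $h\ge\varrho-1$.*

*Proof*

We use the representation

$$g(h)=\int_0^h t\Big(\frac2\lambda-\frac1{1+t}\Big)dt=\int_0^h\frac{t\,(2-\lambda+2t)}{\lambda(1+t)}\,dt. \tag{4}$$

Let $h\ge0$. If $\lambda\le2$, then $g(h)\ge0$. Otherwise put $H=\lambda/2-1\le\eta/2$. The integrand is at least $-t(H-t)$ on $[0,H]$ and is positive beyond $H$. So $g(h)\ge-H^3/6\ge-\eta^3/48$, which suffices because $\log(1+\lambda)>1$.

Now let $\varrho-1\le h<0$, and put $a=2/(\Lambda-1)$. For $t\ge\varrho-1$,
$$\frac1{1+t}-\frac2\lambda\le\frac1\varrho-\frac2\lambda=\frac{(\Lambda-1)(\lambda-a)}{\lambda(1+\lambda)} .$$
If $\lambda\le a$, then $g(h)\ge0$. Otherwise, since $|h|\le(\Lambda-\lambda)/(1+\Lambda)$,
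$$-g(h)\le\frac{\lambda}{1+\lambda}\cdot\frac{(\Lambda-1)(\lambda-a)(\Lambda-\lambda)^2}{2\lambda^2(1+\Lambda)^2}.$$
We have $(\lambda-a)(\Lambda-\lambda)^2\le\frac4{27}(\Lambda-a)^3$, $\lambda^2\ge a^2$, and $\Lambda-a=\eta(\Lambda+1)/(\Lambda-1)$. The second factor is therefore at most $\eta^3(\Lambda+1)/54\le5\eta^3/54$. The first is at most $\log(1+\lambda)$. □

**THEOREM 4**

*Let $q$ be the number of zero variables in $x^*$, and suppose that*
$$\alpha\le\frac{2Q}{3Q-1},\qquad Q=1+(q-1)^{1/3}.$$
*Then $x^*$ is optimal, and some cluster point of the dual sequence is dual optimal and strictly complementary to $x^*$.*

*Proof*

If $q=1$, then $u_N^k\to1$ and lemma 2 applies. Let $q\ge2$, $\eta=2(q-1)^{-1/3}$ and $\Lambda=2+\eta$. The hypothesis says that $1-\alpha\ge1/(1+\Lambda)$.

Since $\sum_j\log z_j^k$ is bounded above, there is a subsequence along which
$$\limsup\ \sum_{j\in N}\log(z_j^{k+1}/z_j^k)\le0 .$$
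By (3), $\lambda_k$ is bounded along it. Refine it so that $\lambda_k\to\lambda>0$ and $u_N^k\to u$. Then $e^Tu=1$. By (2), the ratios $z_j^{k+1}/z_j^k$ tend to $1+h_j$, where
$$h_j=\lambda\big(1-u_j/\|u\|^2\big).$$
The equality $e^Tu=1$ gives $\sum_j(h_j-h_j^2/\lambda)=0$. Hence
$$\sum_jg(h_j)=\sum_j\log(1+h_j)\le0 .$$
By (3), every $1+h_j$ is at least $(1+\lambda)/(1+\Lambda)$. In particular $\lambda\le\Lambda$, and lemma 3 applies to each $h_j$.

Suppose that $u_i\le0$ for some $i$. Then $h_i\ge\lambda$, so $g(h_i)\ge\log(1+\lambda)$, and
$$\sum_jg(h_j)\ge\Big(1-\frac5{54}(q-1)\eta^3\Big)\log(1+\lambda)=\frac{14}{54}\log(1+\lambda)>0 .$$
This is a contradiction. Thus $u>0$, and lemma 2 applies. □

The bound decreases with $q$, so using $n$ in place of $q$ gives a step size that can be chosen in advance.

## 5. Cycles

A *cycle* in $\mathbb R^q$, with step size $\alpha$ and period $P$, consists of $P$-periodic sequences of vectors $z^k>0$ and numbers $\lambda_k>0$ with the two properties below. Put
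$$S_j^k=\frac{(1+\lambda_k)z_j^k-z_j^{k+1}}{(z_j^k)^2}.$$

**(C1)** For each $k$, the number $(S^k)^Tz^l$ does not depend on $l$.

**(C2)** For each $k$, $\ \min_j z_j^{k+1}/z_j^k=(1-\alpha)(1+\lambda_k)$.

These conditions do not mention a linear program, but they produce one.

**LEMMA 5**

*Given a cycle, let $\mathcal L$ be a subspace that contains all $z^l-z^0$ and is orthogonal to all $S^k$. Let $A$ have full row rank and null space $V=\mathcal L+\mathbb Rz^0$. There is a vector $c$, vanishing on $\mathcal L$ and with $c^Tz^0=1$, such that the method applied to*
$$\text{minimize } c^Tx\quad\text{subject to } Ax=0,\ x\ge0$$
*from $x^0=z^0$ generates the points $x^k=z^k/\prod_{i<k}(1+\lambda_i)$.*

*Proof*

By (C2), $S^k\ne0$. By (C1),
$$\lambda_k(S^k)^Tz^k=(S^k)^T\big((1+\lambda_k)z^k-z^{k+1}\big)=\sum_j(z_j^kS_j^k)^2>0 .$$
Put $s^k=S^k/(S^k)^Tz^k$ and $c=s^0$. Each $s^k$ vanishes on $\mathcal L$ and takes the value $1$ at $z^0$. So $c-s^k$ is orthogonal to $V$, and $s^k=c-A^Ty$ for some $y$.

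The vector $X_k^2s^k$ is a positive multiple of $(1+\lambda_k)z^k-z^{k+1}$, which lies in $V$. Thus $AX_k^2s^k=0$, and $s^k$ is the estimate of step 1. The difference $x^k-x^{k+1}$ is also a positive multiple of $(1+\lambda_k)z^k-z^{k+1}$. Finally, (C2) gives $\min_jx_j^{k+1}/x_j^k=1-\alpha$. □

## 6. Construction of cycles

Fix $p\ge2$. Our cycles alternate one long step, with $\lambda_k$ near $2$, and $p$ short steps, with $\lambda_k$ near $0$. Accordingly, let $\lambda^0=(2,0,\dots,0)\in\mathbb R^{p+1}$.

A *pattern* is a positive vector $\zeta=(\zeta_0,\dots,\zeta_p)$, with indices taken modulo $p+1$. It lists the successive values of one coordinate of the cycle. For $\lambda=(\lambda_0,\dots,\lambda_p)$ define
$$S(\zeta,\lambda)_k=\frac{(1+\lambda_k)\zeta_k-\zeta_{k+1}}{\zeta_k^2},\qquad 0\le k\le p .$$
Condition (C2), at $\alpha=2/3$ and $\lambda=\lambda^0$, leads to the open convex set
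$$\mathcal Z=\{\zeta>0:\ \zeta_1>\zeta_0,\ \ \zeta_{k+1}>\zeta_k/3\ \text{ for }1\le k\le p\}.$$

Let $\beta=(0,p,p-1,\dots,1)$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of $e$ and $\beta$. Every vector $\zeta$ is the sum of a multiple of $e$, of $\psi(\zeta)\beta$ and of $\Pi\zeta$, where $\psi$ is linear. The matrix
$$K(\zeta,\lambda)=S(\zeta,\lambda)\,(\Pi\zeta)^T$$
belongs to the space $\mathcal M$ of $(p+1)\times(p+1)$ matrices $\mu$ with $\mu e=\mu\beta=0$.

Condition (C1) is a sum over the coordinates. The next lemma will let us cancel the part of this sum that lies in $\mathcal M$.

**LEMMA 6**

*There is a finite list $\bar\zeta^1,\dots,\bar\zeta^J\in\mathcal Z$, with repetitions allowed, at which the map*
$$(\zeta^1,\dots,\zeta^J)\mapsto\sum_{i=1}^J K(\zeta^i,\lambda^0)\in\mathcal M$$
*vanishes and has a surjective derivative.*

*Proof*

We first show that if $\mu\in\mathcal M$ and
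$$\langle\mu,K(\zeta,\lambda^0)\rangle=S(\zeta,\lambda^0)^T\mu\zeta\ge0\quad\text{for all }\zeta\in\mathcal Z,$$
then $\mu=0$. For $t\ge1$, the pattern $\zeta=te+\beta$ lies in $\mathcal Z$ and satisfies $\mu\zeta=0$. It therefore minimizes the function above, and the vanishing of the gradient gives $S(te+\beta,\lambda^0)^T\mu=0$. Now
$$S(te+\beta,\lambda^0)=\Big(\frac{2t-p}{t^2},\ \frac1{(t+p)^2},\ \dots,\ \frac1{(t+1)^2}\Big).$$
These rational functions of $t$ have distinct poles, so they are linearly independent. Hence $\mu=0$.

This has two consequences. First, by separation, the convex cone generated by the matrices $K(\zeta,\lambda^0)$, $\zeta\in\mathcal Z$, is all of $\mathcal M$. Second, the ranges of the derivatives of $K(\cdot,\lambda^0)$ on $\mathcal Z$ together span $\mathcal M$. Indeed, if $\mu\in\mathcal M$ is orthogonal to them, then $\langle\mu,K(\zeta,\lambda^0)\rangle$ is constant on $\mathcal Z$, and its value at $e+\beta$ is zero.

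Choose finitely many patterns in $\mathcal Z$ at which the sum of the matrices $K$ has a surjective derivative. Write the negative of this sum as a nonnegative combination of the matrices $K$ of further patterns in $\mathcal Z$. Replace the coefficients by nearby nonnegative rationals, and restore the equality by moving the first patterns slightly. The derivative remains surjective. Clearing denominators gives the list. □

**THEOREM 7**

*Let $p\ge2$ and $2/3<\bar\alpha<1$, and let $\mathcal F$ be a finite set of patterns in the closure of $\mathcal Z$. There are constants $C$ and $q_0$ with the following property. For every $\alpha\in(2/3,\bar\alpha]$ and every integer $W\ge C(\alpha-2/3)^{-8}$, there is a cycle in $\mathbb R^{4W+q_0}$, with step size $\alpha$ and period $2(p+1)$, such that:*

1. *The sequences $\lambda_k$ and $S^k$ have period $p+1$. Also $\|(\lambda_0,\dots,\lambda_p)-\lambda^0\|\le CW^{-1/8}$, and $(1-\alpha)(1+\lambda_k)\le1$ for all $k$.*
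2. *Each pattern in $\mathcal F$ occurs as a coordinate of the cycle.*
3. *The vectors $z^k$ span a space of dimension at most $p+2$.*
4. *There is a vector $a\ge0$ with $a^Tz^k=1$ for all $k$.*

*Proof*

Let $\epsilon>0$ be a small parameter. The unknowns are real numbers $\gamma,L_1,\dots,L_{p+1}$ and patterns $\zeta^1,\dots,\zeta^J$ near those of lemma 6. Put
$$\lambda_0=2+\epsilon L_1,\qquad\lambda_k=\epsilon(L_k-L_{k+1})\quad(1\le k\le p).$$

*The large group.* Define the patterns
$$f=e+\epsilon^4\beta,\qquad v=(1+\epsilon^2+\epsilon^4\gamma)e-\epsilon^4\beta .$$
Starting from $\sigma_0=\epsilon$, define for $0\le k\le p$
$$T_k=\frac{(1+\lambda_k)f_k-f_{k+1}}{f_k^2+\sigma_k^2},\qquad\sigma_{k+1}=\sigma_k(1+\lambda_k-2f_kT_k).$$
For both choices of sign,

$$f_{k+1}\pm\sigma_{k+1}=(1+\lambda_k)(f_k\pm\sigma_k)-T_k(f_k\pm\sigma_k)^2. \tag{5}$$

So the two sequences $f_k\pm\sigma_k$ have the same value $T_k$ of $S_j^k$. We will arrange that $\sigma_{p+1}=-\sigma_0$. We then extend by $\sigma_{k+p+1}=-\sigma_k$, and (5) holds for all $k$, with $T_k$ of period $p+1$.

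The large group consists of $W$ copies of $f+\sigma$, $W$ copies of $f-\sigma$, and $2W$ copies of $v$.

*The small group.* Write $\varrho_k=(1-\alpha)(1+\lambda_k)$. Two patterns $\omega,\omega'$ will attain the minimum in (C2). They are defined by
$$\omega_1=1,\quad\omega_{k+1}=\varrho_k\omega_k\ \ (1\le k\le p);\qquad\omega'_1=\varrho_0,\quad\omega'_k=1\ \ (k\ne1).$$
The small group consists of one copy of each member of the list $\mathcal F'$ formed by $\mathcal F$, $\omega$ and $\omega'$, together with $R$ copies of each $\zeta^i$. The integer $R$ is chosen below.

*Equations for (C1).* In the sum $(S^k)^Tz^l$, the terms containing $\sigma_l$ cancel. What remains is a term independent of $l$, a multiple of $\beta_l$, and the $(k,l)$ entry of the sum of the matrices $K$ over the small group. The large group contributes $2W\epsilon^8D_k$ to the coefficient of $\beta_l$, where
$$D_k=\epsilon^{-4}\big(T_k-S(v,\lambda)_k\big).$$
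Put $\theta=R/(2W\epsilon^8)$. Periodicity and (C1) then follow from the system

$$\begin{aligned}
&\sum_iK(\zeta^i,\lambda)+\frac1R\sum_{\zeta\in\mathcal F'}K(\zeta,\lambda)=0,\\
&D_k+\theta\Big(\sum_i\psi(\zeta^i)S(\zeta^i,\lambda)_k+\frac1R\sum_{\zeta\in\mathcal F'}\psi(\zeta)S(\zeta,\lambda)_k\Big)=0\qquad(0\le k\le p),\\
&\epsilon^{-2}(\sigma_{p+1}+\epsilon)=0 .
\end{aligned} \tag{6}$$

*The limit system.* We have $T_k=\lambda_k+O(\epsilon^2)$, so $\sigma_{k+1}=\sigma_k(1-\lambda_k+O(\epsilon^2))$. By induction,
$$\sigma_k=-\epsilon\big(1+\epsilon L_k+O(\epsilon^2)\big)\qquad(1\le k\le p+1).$$
Also,
$$T_k-S(v,\lambda)_k=\lambda_k\Big(\frac{f_k}{f_k^2+\sigma_k^2}-\frac1{v_k}\Big)-\epsilon^4(\beta_{k+1}-\beta_k)\Big(\frac1{f_k^2+\sigma_k^2}+\frac1{v_k^2}\Big).$$
The bracket multiplying $\lambda_k$ equals $\epsilon^4\gamma+O(\epsilon^6)$ for $k=0$. It equals $-2\epsilon^3L_k+O(\epsilon^4)$ for $k\ge1$.

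These expansions hold for all values of the unknowns. Hence the left sides of (6), which are rational functions, extend analytically to $\epsilon=0$. Regard $\epsilon$, $\theta$ and $1/R$ as independent parameters. When all three vanish, (6) becomes
$$\sum_iK(\zeta^i,\lambda^0)=0,\qquad 2\gamma-2p=0,\qquad 2-2L_k(L_k-L_{k+1})=0\ \ (1\le k\le p),\qquad -L_{p+1}=0 .$$
This system does not involve $\alpha$. It has the solution
$$\zeta^i=\bar\zeta^i,\qquad\gamma=p,\qquad L_{p+1}=0,\qquad L_k=\tfrac12\Big(L_{k+1}+\sqrt{L_{k+1}^2+4}\Big).$$
The derivative with respect to the unknowns is surjective there. For the first equation this is lemma 6. The other equations involve only $\gamma$ and the $L_k$, and their Jacobian is triangular with nonzero diagonal.

By the implicit function theorem, there is $\theta_0>0$ such that (6) has a solution near this one whenever $\epsilon,\theta,1/R\in[0,\theta_0]$. One value of $\theta_0$ serves for all $\alpha$ in the compact interval $[2/3,\bar\alpha]$. We take it small enough that $\zeta^i\in\mathcal Z$ and $L_k>L_{k+1}$, so that all $\lambda_k>0$ when $\epsilon>0$.

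Fix an integer $R\ge1/\theta_0$, and put
$$\epsilon=\Big(\frac{R}{2\theta_0W}\Big)^{1/8},$$
so that $\theta=\theta_0$. For large $W$ we have $\epsilon\le\theta_0$. This gives (C1), with $q_0=RJ+|\mathcal F|+2$.

*Condition (C2).* In the large group, all ratios $z_j^{k+1}/z_j^k$ are $1+O(\epsilon)$. On the other hand,
$$\varrho_0=1-3(\alpha-2/3)+O(\epsilon),\qquad\varrho_k=1/3-(\alpha-2/3)+O(\epsilon)\quad(1\le k\le p).$$
If $C$ is large enough, the hypothesis on $W$ makes $\epsilon/(\alpha-2/3)$ as small as we wish. Then $\varrho_0\le1$, $\varrho_k\le1/3$ for $1\le k\le p$, and every ratio of the large group at step $k$ is at least $\varrho_k$.

The same lower bound holds for all patterns in the closure of $\mathcal Z$, and for $\omega$ and $\omega'$. Equality holds for $\omega'$ at $k=0$, and for $\omega$ at $1\le k\le p$. This proves (C2).

Parts 1 and 2 hold by construction. Each $z^k$ is the sum of a vector depending only on $k$ modulo $p+1$ and a multiple of one fixed vector, which gives part 3. Part 4 holds because $(f_k+\sigma_k)+(f_k-\sigma_k)+2v_k$ is a positive constant. □

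## 7. Non-optimal limits and slow convergence

**THEOREM 8**

*For each $\bar\alpha\in(2/3,1)$ there is a constant $C$ with the following property. For every $\alpha\in(2/3,\bar\alpha]$, there are a linear program with at most $C(\alpha-2/3)^{-8}$ variables, satisfying assumptions 1 and 2, and an interior starting point, from which the method converges to a non-optimal vertex.*

*The program can be chosen to have three equality constraints. Alternatively, it can be chosen to have a feasible region of dimension at most five. In both cases $x_N^k/\Delta_k$ has period six.*

*Proof*

Take $p=2$, and let $\mathcal F$ consist of the patterns
$$(1,1,1),\qquad(1,9,3),\qquad(1,1,3),\qquad(3,3,1).$$
They lie in the closure of $\mathcal Z$. Their vectors $S(\zeta,\lambda^0)$ are
$$(2,0,0),\qquad(-6,\tfrac2{27},\tfrac29),\qquad(2,-2,\tfrac29),\qquad(\tfrac23,\tfrac29,-2).$$
These vectors span $\mathbb R^3$, and their combination with the coefficients $524,180,9,21$ is zero. So every vector of $\mathbb R^3$ is a combination of them with strictly positive coefficients. The same is true of the vectors $S(\zeta,\lambda)$ for $\lambda$ near $\lambda^0$.

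Apply theorem 7 with $W$ a sufficiently large constant multiple of $(\alpha-2/3)^{-8}$, rounded up, and put $q=4W+q_0$. There is a vector $d>0$ orthogonal to all $S^k$. To obtain it, give the value $1$ to every coordinate other than those of $\mathcal F$. Then choose positive values for those four so that the three sums $(S^k)^Td$, $k=0,1,2$, vanish.

We apply lemma 5 with one of two subspaces, both containing $d$.

* Let $\mathcal L$ be the orthogonal complement of $S^0,S^1,S^2$. These vectors are independent, so $A$ has two rows.
* Let $\mathcal L$ be spanned by $d$ and the vectors $z^l-z^0$. Then $\dim V\le5$, by part 3 of theorem 7.

In either case $x^k\to0$. For large $\tau$, the point $\tau d-z^0$ is feasible and has objective value $-1$. So the origin is not optimal.

To obtain a finite optimum, add a variable $x_{q+1}\ge0$ of zero cost and the constraint $x_{q+1}-c^Tx=1$. The optimal value is now $-1$. The search direction in the old variables is unchanged, because maximizing
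$$\frac{c^Tv}{\big(\|X_k^{-1}v\|^2+(c^Tv/x_{q+1}^k)^2\big)^{1/2}}$$
is equivalent to maximizing $c^Tv/\|X_k^{-1}v\|$. The step length is also unchanged, because
$$\frac{1+c^Tx^{k+1}}{1+c^Tx^k}>\frac1{1+\lambda_k}\ge1-\alpha .$$
Hence the method converges to the vertex $(0,\dots,0,1)$, whose objective value is $0$. Since $c^Tz^k=1$, we have $x_N^k/\Delta_k=z^k$. □

**COROLLARY 9**

*The bounds (1) hold for all $q\ge1$.*

*Proof*

The step size in theorem 4 exceeds $2/3$ by
$$\frac2{9(q-1)^{1/3}+6}\ge\frac2{15}\,q^{-1/3}.$$
For the upper bound and large $q$, use theorem 8 with $\bar\alpha=3/4$ and $\alpha=2/3+(C/q)^{1/8}$. The remaining values of $q$ are covered by enlarging the constant in (1). □

**THEOREM 10**

*For every $\alpha\in(2/3,1)$ and every $\rho<1$, there are a linear program satisfying assumptions 1 and 2, and an interior starting point, for which $x^*$ is optimal and $\lim_k\Delta_k^{1/k}\ge\rho$.*

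*Proof*

Choose $p\ge2$ with $4^{-1/(p+1)}\ge\rho$. Apply theorem 7 with $\mathcal F$ empty and with $W$ so large that $\prod_{k=0}^p(1+\lambda_k)\le4$. Apply lemma 5 with $\mathcal L$ spanned by the vectors $z^l-z^0$.

On $V$, the objective agrees with the nonnegative vector $a$ of theorem 7. So the limit $x^*=0$ is optimal. In every $p+1$ iterations the gap is divided by $\prod_{k=0}^p(1+\lambda_k)$, and the result follows. □

## 8. The exact exponent for bounded periods

We say that the sequence generated by the method has *asymptotic period* $P$ if $z_j^{k+P}/z_j^k\to1$ for every $j\in N$. We show that theorem 8 is optimal, up to its constant, among sequences of bounded asymptotic period. The main step is the following result, whose proof is in the appendix.

**THEOREM 11**

*For each $P\ge1$ there is $c_P>0$ with the following property. If a cycle in $\mathbb R^q$ has period $P$ and step size $2/3<\alpha\le2/3+c_Pq^{-1/8}$, then $S^k>0$ for some $k$.*

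**THEOREM 12**

*Suppose that the method generates a sequence of asymptotic period $P$ whose limit $x^*$ has $q$ zero variables. If $\alpha\le2/3+c_Pq^{-1/8}$, then the conclusions of theorem 4 hold.*

*Proof*

By theorem 4 we may assume that $\alpha>2/3$. For large $k$, the ratios $z_j^{k+1}/z_j^k$ are at least $1-\alpha$, and their products over $P$ consecutive steps tend to $1$. So they are bounded, and by (3) so is $\lambda_k$.

Choose $k_i\to\infty$ such that, for $0\le l\le P$, the limits
$$\hat z_j^l=\lim_i z_j^{k_i+l}/z_j^{k_i},\qquad\hat\lambda_l=\lim_i\lambda_{k_i+l},\qquad\hat u^l=\lim_iu_N^{k_i+l},\qquad\hat t_l=\lim_it_{k_i+l}$$
exist. Then $\hat z^l>0$, $\hat\lambda_l>0$, $\hat t_l>0$ and $\hat z^P=\hat z^0$. Extend the values with $0\le l<P$ periodically. Equation (3) gives (C2), and (2) gives
$$\hat S_j^l=\hat t_l(1+\hat\lambda_l)\,\hat u_j^l/\hat z_j^l .$$

For any two iterations $k,k'$ we have $(s^k)^T(x^{k'}-x^*)=\Delta_{k'}$. By parts 1 and 2 of theorem 1, the coordinates in $B$ contribute $o(\Delta_{k'})$ as $k\to\infty$. Therefore
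$$\sum_{j\in N}u_j^k\,z_j^{k'}/z_j^k\to1 .$$
Passing to the limit along $k=k_i+l$ and $k'=k_i+l'$ gives (C1).

Theorem 11 now yields an $l$ with $\hat S^l>0$. Then $\hat u^l>0$, and lemma 2 applies. □

By theorems 8 and 12, for each fixed $P\ge6$ the largest step size that is safe for sequences of asymptotic period at most $P$ is $2/3+\Theta(q^{-1/8})$. Any improvement of the upper exponent in (1) must therefore use sequences that are not asymptotically periodic, or whose periods grow as $\alpha$ decreases to $2/3$.

## Appendix

*Proof of theorem 11*

Write $\alpha=2/3+\varepsilon$, and suppose that no $S^k$ is strictly positive. We show that $q\varepsilon^8\ge1/C$ whenever $\varepsilon$ is small enough in terms of $P$. Since $\varepsilon\le c_Pq^{-1/8}\le c_P$, this proves the theorem for small $c_P$. Here $C$ denotes large constants depending only on $P$.

Let $Z_k$ be the diagonal matrix of $z^k$, and put
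$$D^k=\frac{z^{k+1}-z^k}{\lambda_k},\qquad w^k=Z_k^{-1}D^k,\qquad h^k=\lambda_kw^k,\qquad\varrho_k=(1-\alpha)(1+\lambda_k).$$
Then $S_j^k=\lambda_k(1-w_j^k)/z_j^k$, so our supposition says that

$$\max_jw_j^k\ge1\quad\text{for all }k. \tag{7}$$

Let $\mathcal L$ be the span of the $D^k$. For $v\in\mathcal L$, condition (C1) gives

$$\ell_k(v):=\sum_j\frac{v_j}{z_j^k}=\sum_j\frac{w_j^kv_j}{z_j^k}. \tag{8}$$

Taking $v=D^k$ gives $\sum_jh_j^k=\lambda_k\|w^k\|^2$.

By (C2), $1+h_j^k\ge\varrho_k\ge1/4$. The product of the numbers $1+h_j^k$ over a period is $1$. Hence $|h_j^k|\le C$, $\lambda_k\le C$, and the norms $\|Z_k^{-1}v\|$ are equivalent within a factor $C$. Put
$$E=\max_k\|w^k\|,\qquad\delta_j^k=\lambda_k(w_j^k)^2\big(|2-\lambda_k|+|h_j^k|\big).$$

*Step 1: a potential inequality.* We claim that

$$\sum_j\log(1+h_j^k)\ge\frac1C\sum_j\delta_j^k-C\varepsilon\lambda_k\|w^k\|^2. \tag{9}$$

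If $\varrho_k\ge1$, then $0\le h_j^k\le C$. The left side is then at least $C^{-1}\sum_jh_j^k=C^{-1}\lambda_k\|w^k\|^2$, and (9) follows.

Let $\varrho_k<1$. We have $2-\lambda_k+3(\varrho_k-1)=-3\varepsilon(1+\lambda_k)$. So for $t\ge\varrho_k-1$,
$$2-\lambda_k+3\min(t,0)\ge-C\varepsilon,$$
and consequently
$$2-\lambda_k+2t\ge\tfrac14\big(|2-\lambda_k|+|t|\big)-C\varepsilon .$$
The left side of (9) equals $\sum_jg(h_j^k)$, with $g$ as in (4) for $\lambda=\lambda_k$. Inserting the last inequality into (4) proves (9).

Summing (9) over a period gives

$$\sum_{k,j}\delta_j^k\le C\varepsilon\sum_k\lambda_k\|w^k\|^2\le C\varepsilon E^2. \tag{10}$$

*Step 2: every step is short or long.* By (8), for $v\in\mathcal L$,

$$\ell_{k+1}(v)-(1-\lambda_k)\ell_k(v)=\sum_j\frac{(h_j^k)^2v_j}{z_j^{k+1}}. \tag{11}$$

Fix the norm $\|Z_0^{-1}v\|$ on $\mathcal L$. By (8), and because $D^k\in\mathcal L$, the dual norm of $\ell_k$ is within a factor $C$ of $\|w^k\|$. Since $(h_j^k)^4\le C\delta_j^k$, (10) and (11) give
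$$\|w^{k+1}\|\le C\|w^k\|+C\sqrt\varepsilon\,E .$$
Iterate this from any index to one at which $E$ is attained. For small $\varepsilon$ we obtain $\|w^k\|\ge E/C$ for every $k$.

By (10), it follows that $\lambda_k|2-\lambda_k|\le C\varepsilon$. Thus each step is either *short*, with $\lambda_k\le C\varepsilon$, or *long*, with $|\lambda_k-2|\le C\varepsilon$. At least one step is long, since otherwise the first inequality of (10) fails.

*Step 3: propagation from one step to the next.* Put $\xi^k=Z_{k+1}^{-1}\big(D^{k+1}-(1-\lambda_k)D^k\big)$. From (8) and (11), for $v\in\mathcal L$,
$$\sum_j\frac{\xi_j^kv_j}{z_j^{k+1}}=\sum_j\frac{\lambda_k(w_j^k)^2(2-\lambda_k+h_j^k)}{1+h_j^k}\cdot\frac{v_j}{z_j^{k+1}} .$$
The choice $v=Z_{k+1}\xi^k$ gives $\|\xi^k\|\le C\|\delta^k\|$. By the definition of $\xi^k$, there is a constant $C_0\ge1$, depending only on $P$, with
$$|w_j^{k+1}|\le C_0|w_j^k|+|\xi_j^k| .$$

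For $a\ge1$, let $E_k(a)$ be the norm of the vector with components $\max(|w_j^k|-a\varepsilon,0)$. Step 2 and the boundedness of $h^k$ give
$$\delta_j^k\le C\big(\varepsilon|w_j^k|^2+|w_j^k|^3\big),\qquad\delta_j^k\le C|w_j^k| .$$
Use the first bound when $|w_j^k|\le2a\varepsilon$, and the second otherwise. This yields $\|\delta^k\|\le CE_k(a)+Ca^3\sqrt q\,\varepsilon^3$. Hence

$$E_{k+1}(C_0a)\le CE_k(a)+Ca^3\sqrt q\,\varepsilon^3. \tag{12}$$

*Step 4: closing the cycle.* In a long step, $h_j^k\ge\varrho_k-1\ge-C\varepsilon$. Since $\sum_k\log(1+h_j^k)=0$, any further increase in a long step must be undone in the short steps. So there is a constant $a_0\ge1$, depending only on $P$, such that for each long step $k$,

$$|w_j^k|\le\tfrac12a_0\varepsilon+C\varepsilon\sum_{i\text{ short}}|w_j^i| . \tag{13}$$

Let $a_1=C_0^Pa_0$. Define
$$E_{\rm long}=\max_{k\text{ long}}E_k(a_0),\qquad E_{\rm short}=\max_{k\text{ short}}E_k(a_1),$$
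with $E_{\rm short}=0$ if there is no short step.

Iterating (12) at most $P$ times from a long step gives
$$E_{\rm short}\le CE_{\rm long}+C\sqrt q\,\varepsilon^3 .$$
For small $\varepsilon$ we have $CPa_1\varepsilon\le a_0/2$, so (13) gives $E_{\rm long}\le C\varepsilon E_{\rm short}$. Together these yield $E_{\rm long}\le C\sqrt q\,\varepsilon^4$ for small $\varepsilon$. But (7) gives $E_{\rm long}\ge1/2$. Hence $q\varepsilon^8\ge1/C$. □
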